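\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\diag}{\mathrm{diag}}

\title{Graded Edits: Three Interventions Identify a\\ Nonparametric Latent Causal Model of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for recovering a latent causal model from nonlinear observations need more interventions as the number $K$ of variables grows. With paired data, the best known count for nonparametric models is $\lceil\log_2(K+1)\rceil$, which is optimal when an intervention either replaces a mechanism or leaves it alone. We show that this growth disappears for graded interventions, such as the soft-mask blends used in field-based world models. Two doses of one treatment and one dose of another identify all $K$ variables, their causal graph, their mechanisms, and their transition graph. The mixing and the mechanisms are smooth and invertible but otherwise arbitrary. The noise may be confounded, no faithfulness is assumed, and the learner does not know the doses. Almost every choice of a lower and a higher dose works for all models at once, whereas no design of two blends does.

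For additive noise we also allow feedback, vector-valued locations, and a continuum of variables. A field on a $d$-dimensional cube is identified, together with the space it lives on, by $d+1$ blends, and $d$ blends with smooth masks do not suffice. A finite-loss bound holds with constants independent of the resolution.
\end{abstract}

\section{Introduction}

To plan with a world model, one needs to know which parts of a scene can be changed separately and how a change in one part affects the others. Observation alone does not determine this, so the model must be taught with interventions. The practical question is how many. A spatial state has hundreds of locations, and a continuous field has infinitely many.

The InfluenceField architecture of Yang, Wang and Huang \cite{yang} raises this question directly. It maintains a continuous latent field and intervenes by blending the field toward a target value under a Gaussian mask. Its identifiability theorem concerns a different experiment: the field is reduced to $K$ coefficient blocks, and each block receives its own hard intervention at a known site. The blend enters the analysis as an approximation to such an edit, and unrestricted continuous operators are not covered.

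For on/off interventions, some growth with $K$ is unavoidable. Under $n$ interventions each variable has one of $2^n$ target patterns, and different variables need different patterns. Cao et al.\ \cite{cao} recently showed that this counting limit is attained for nonparametric latent models with paired data.

A soft mask is not subject to this count. Consider a drug that spreads from one point in a tissue and suppresses each cell by an amount that depends on its distance from that point. A single application reaches every cell, but typically no two cells equally. The doses can therefore label any number of variables. The difficulty is to read these labels. The doses are unknown, every cell also reacts to the changes in its causal parents, and the state is seen only through an unknown nonlinear map.

We prove that the labels can be read. The results are as follows.
\begin{itemize}
\item \textbf{Three interventions for any number of variables.} Three graded interventions identify a smooth nonparametric latent causal model up to relabeling and reparameterization of single variables (Theorem~\ref{thm:main}). One Gaussian mask, applied in three ways, is enough.
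\item \textbf{Optimality.} Every design of two blends fails, already for the model with no edges (Theorem~\ref{thm:two}).
\item \textbf{Continuous fields with feedback.} Under additive noise, $d+1$ blends identify a field on a $d$-dimensional domain and the dependency structure of an unrestricted operator on it. This count is sharp for smooth masks (Theorem~\ref{thm:field}).
\item \textbf{Finite-loss stability.} For these fields, a small loss forces a nonlinear encoder to be approximately local, at a polynomial rate independent of the number of locations (Proposition~\ref{prop:stable}).
\end{itemize}

\section{Related Work}

\paragraph{Identifiability from paired interventions.}
Brehmer et al.\ \cite{brehmer} identify scalar latent causal models from before/after pairs, using one perfect stochastic intervention per variable. Yang et al.\ \cite{yang} identify a transition graph using one deterministic hard intervention per location. The closest result is that of Cao et al.\ \cite{cao}. Under independent noise and a response-faithfulness condition, they prove that $\lceil\log_2(K+1)\rceil$ perfect multi-node interventions are necessary and sufficient. We keep the nonparametric mechanisms and mixing of \cite{brehmer,cao}, assume more smoothness, and change the type of intervention. The count then becomes constant, and both independence and faithfulness can be dropped.

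\paragraph{The number of environments.}
Logarithmic counts go back to causal discovery with observed variables \cite{eberhardt}. They also arise for temporal data with binary interactions \cite{biscuit} and for linear latent models \cite{lee}. Nonparametric results for unpaired data use a number of environments that grows at least linearly \cite{kugelgen,varici,ng}. Constant counts are known when the causal variables are observed, both for linear cyclic models \cite{backshift} and for nonlinear acyclic ones \cite{montagna}. Here the variables themselves must be found.

\paragraph{Equivariance and linearization.}
Ahuja, Hartford and Bengio \cite{ahuja} describe non-identifiability through the maps that conjugate one admissible mechanism to another. They identify encoders from known affine mechanisms with distinct eigenvalues and $K+1$ offsets. We take their viewpoint, with mechanisms that are unknown and nonlinear. Our first-order step diagonalizes a ratio of two perturbations, an idea from source separation \cite{pham} that is also used in \cite{backshift}. We use Sternberg's linearization theorem \cite{sternberg} in its global form \cite{kvalheim}. We also follow his strategy of matching Taylor series first and then removing the flat remainder by contraction. The main new argument is Lemma~\ref{lem:fiber}, which separates an unknown change of variable from an unknown change of mechanism.

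\section{Methodology}

\subsection{Latent Causal Model}
A \emph{causal model} on $\R^K$ consists of a directed acyclic graph $G$ and structural equations
\begin{equation}
 z_i=f_i(z_{\pa(i)},\eta_i),\qquad i=1,\dots,K.
\end{equation}
Each $f_i$ is smooth, meaning $C^\infty$. For every value of the parents, $\eta_i\mapsto f_i(z_{\pa(i)},\eta_i)$ is an increasing diffeomorphism of $\R$. The parents of $i$ are exactly the variables on which $f_i$ depends. Solving for the noise gives a diffeomorphism $h$ of $\R^K$ with $\eta_i=h_i(z_{\pa(i)},z_i)$. The noise vector has full support, and its coordinates may be dependent.

The state may also evolve by a transition $z^{t+1}=\T^*(z^t)$. Its \emph{transition graph} contains $k\to i$ when $\T^*_i$ depends on $z_k$. The setting of \cite{yang} has a transition but no instantaneous edges, which corresponds to $f_i=\eta_i$.

\subsection{Graded Intervention and Counterfactual Pairs}
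An \emph{edit} is a list $\varphi=(\varphi_1,\dots,\varphi_K)$ of increasing smooth diffeomorphisms of $\R$. It replaces $f_i$ by $\varphi_i\circ f_i$ and keeps the noise. The counterfactual state $Rz$ is therefore defined recursively by
\begin{equation}
 (Rz)_i=\varphi_i\Bigl(f_i\bigl((Rz)_{\pa(i)},\,h_i(z)\bigr)\Bigr).
 \label{eq:cf}
\end{equation}
A \emph{blend} with mask $m\in[0,1)^K$ and target $v\in\R^K$ is the edit
\begin{equation}
 \varphi_i(s)=(1-m_i)\,s+m_i\,v_i .
\end{equation}
When there are no instantaneous edges, this is the field intervention of \cite{yang}.

\subsection{Learner and Supervision}
The data are pairs $(g(z),g(R_jz))$, where $g$ is an unknown smooth embedding and $R_j$ comes from the $j$th edit $(\varphi_{j1},\dots,\varphi_{jK})$. The learner chooses an encoder, its own causal model $(\hat G,\hat f)$, and its own edits $\hat\varphi_{ji}$, which need not be blends. Let $Q_j$ be its counterfactual maps, and let $y=q(z)$ be $g$ followed by the encoder.

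As in \cite{brehmer,yang}, we assume that the representation loses no information: $q$ is a smooth diffeomorphism of $\R^K$. By full support and continuity, zero population loss on the pairs means that
\begin{equation}
 q\circ R_j=Q_j\circ q\qquad\text{for every }j.
 \label{eq:conj}
\end{equation}
The rollout supervision of \cite{yang} gives the same identity when $\T^*$ is injective. Indeed, $\hat\T q=q\T^*$ and $\hat\T Q_jq=q\T^*R_j$ imply $\hat\T Q_jq=\hat\T qR_j$, and $\hat\T$ is then injective.

\section{Interventional Identifiability from Graded Edits}
\label{sec:theory}

This section states the results and outlines the arguments. Complete proofs are in Appendices~\ref{app:setup}--\ref{app:stable}.

\paragraph{The design.}
Given masks $m_1,m_2$, put $\lambda_{ji}=1-m_{ji}$. For $\beta\in\mathbb Z^K$ write $\lambda_j^\beta=\prod_i\lambda_{ji}^{\beta_i}$ and, when the denominator is nonzero,
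\[
 \rho(\beta)=\frac{\lambda_2^{-\beta}-1}{\lambda_1^{-\beta}-1}.
\]
Let $e_i$ be the $i$th unit vector and $\N=\{0,1,\dots\}$. We use three conditions.
\begin{itemize}
\item[(D1)] \emph{Two doses.} Edits 1 and 2 are blends with the same target $v$, and $0<m_{1i}<m_{2i}<1$ for all $i$.
\item[(D2)] \emph{A different treatment.} Edit 3 is any edit with $\varphi_{3i}(v_i)\ne v_i$ for all $i$.
\item[(D3)] \emph{No resonance.} For every $i$:
 (a) $\lambda_1^\beta\ne\lambda_{1i}$ for all $\beta\in\N^K\setminus\{e_i\}$;
 (b) $\rho(\beta)\ne\rho((1-\ell)e_i)$ for all $\ell\in\N\setminus\{1\}$ and all nonzero $\beta\in\N^K$ with $\beta_i=0$.
\end{itemize}
None of them involves the graph, the mechanisms, the noise, or the mixing. The last one excludes only coincidences.

\begin{lemma}[Almost all doses work]
\label{lem:generic}
Fix $m_2\in(0,1)^K$ and a vector $b$ with distinct positive entries. Among the numbers $a$ for which $m_1=ab$ satisfies (D1), all but countably many give (D3). In particular, (D3) holds for almost every pair of masks satisfying (D1).
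\end{lemma}

For example, place the variables at distinct points $p_i$ and let $m_i=\exp(-\|p_i-p^*\|^2/2\sigma^2)$, with the distances $\|p_i-p^*\|$ positive and distinct. Blend toward $0$ with masks $am$ and $m$, and toward $1$ with mask $m$. This design satisfies (D1)--(D3) for all but countably many $a\in(0,1)$.

\begin{theorem}[Identifiability from three interventions]
\label{thm:main}
Let the true edits satisfy (D1)--(D3), and let a learner satisfy Eq.~\eqref{eq:conj} for $j=1,2,3$. Then, after relabeling the learned variables, $\hat G=G$ and there are diffeomorphisms $\psi_i,\kappa_i$ of $\R$ such that
\begin{gather*}
 q(z)=(\psi_1(z_1),\dots,\psi_K(z_K)),\qquad
 \hat\varphi_{ji}=\psi_i\circ\varphi_{ji}\circ\psi_i^{-1},\\
 \hat f_i\bigl(q(z)_{\pa(i)},\kappa_i(\eta_i)\bigr)=\psi_i\bigl(f_i(z_{\pa(i)},\eta_i)\bigr).
\end{gather*}
If also $\hat\T\circ q=q\circ\T^*$, the learned and true transition graphs coincide.
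\end{theorem}

\emph{Proof sketch.}
Both doses fix the state $v$. Their derivatives there determine the coordinate axes to first order. Nonresonance makes the smooth eigenfunctions of $R_1$ unique. This lets us write each learned variable as $y_i=\psi_x(z_i)$, where $x$ is a group of other variables that evolves on its own, although the two graphs are not yet known to share an order.

Two families of functions remain unknown: $\psi_x$, and the corresponding change of noise $\kappa_x$. Each dose gives one functional equation linking them. Expanding in $x$ and using (D3b) shows that $\kappa_x-\kappa_0$ vanishes to infinite order. The equations also bound the error at $x$ by the errors at its images under $R_2$ and $R_1^{-1}R_2$. Both maps contract because the second dose is the higher one, so the error is zero. What remains of $\psi_x$ is an $x$-dependent dilation about $v_i$, and the third edit rules this out. \hfill$\square$

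Since the whole model is recovered, so is the counterfactual effect of every single-variable hard intervention, although the data contain none. As in \cite{yang}, intervention values are expressed in the learned units $\psi_i$.

\paragraph{Nonlinear dose responses and missing labels.}
Condition (D1) only has to hold in some unknown scale for each variable. It therefore covers nonlinear responses $\varphi_{1i},\varphi_{2i}$ that commute and have a globally attracting fixed point $v_i$ with $0<\varphi_{2i}'(v_i)<\varphi_{1i}'(v_i)<1$. If all three edits are blends and $K\ge2$, the pairs also need not be labeled by the edit that produced them. Both statements are proved at the end of Appendix~\ref{app:main}.

\begin{theorem}[Two blends do not suffice]
\label{thm:two}
Let $K\ge2$ and fix any two blends. For the model $f_i=\eta_i$, there is a learner with the same edits that satisfies Eq.~\eqref{eq:conj}, whose graph has an edge, and one of whose variables depends on at least two true variables. If all mask entries are positive, a learner that mixes variables in this way exists for every additive-noise model $f_i=a_i(z_{\pa(i)})+\eta_i$.
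\end{theorem}

Thus, for every $K\ge2$, the least number of blends that identifies all causal models on $K$ variables is exactly three.

\paragraph{Continuous fields.}
Let $\Omega$ be a compact metric space, and give $\X=C(\Omega,\R^C)$ the maximum norm over locations and channels. An \emph{additive field model} is an equation
\[
 F=a(F)+\eta,\qquad F,\eta\in\X,
\]
where $h=\id-a$ is a $C^2$ diffeomorphism of $\X$. The operator $a$ may be nonlinear and nonlocal, and it may contain feedback.

A blend has a continuous mask $m:\Omega\to(0,1)$ and a target $v\in\X$. It produces the solution of $\tilde F=(1-m)(a(\tilde F)+\eta)+mv$. With $M=m/(1-m)$, the counterfactual field $\tilde F=RF$ therefore satisfies
\begin{equation}
 h(\tilde F)+M(\tilde F-v)=h(F).
 \label{eq:field-cf}
\end{equation}
We assume that this equation always has a unique solution, as it does when $a$ is a contraction. For $a=0$ it gives $RF=(1-m)F+mv$.

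The learner chooses its own compact metric space $\hat\Omega$, an additive field model on $\hat\X=C(\hat\Omega,\R^C)$, and its own masks and targets. The representation $q:\X\to\hat\X$ is a $C^2$ diffeomorphism.

For an operator $\T$ on $\X$, write $p'\to p$ if, for every neighborhood of $p'$, some two fields that agree outside it give different values of $(\T F)(p)$. This relation is the \emph{dependency graph} of $\T$.

Let the true $h$ be $\Lambda$-Lipschitz. We use blends $0,1,\dots,n$, with $n\ge1$ and a common target $v$, that satisfy two conditions.
\begin{itemize}
\item[(F1)] The ratios $r=(M_1/M_0,\dots,M_n/M_0):\Omega\to\R^n$ form an injective map.
\item[(F2)] Blend $0$ is strong: $\min M_0>\Lambda$ and $b\theta^2<1$, where
\[
 b=2\max\frac{M_0}{M_1},\qquad \theta=\frac{\Lambda+\max M_1}{\min M_0-\Lambda}.
\]
\end{itemize}
If $m_1,\dots,m_n$ separate points, both conditions hold for every constant $m_0$ close enough to $1$, because $b\theta^2=O(1/M_0)$. For finite $\Omega$ one can take $n=1$. For $\Omega\subset\R^d$ one can take $n=d$ Gaussian masks of amplitude below $1$, whose centers span a hyperplane that has $\Omega$ on one side. On the unit square, this design is one uniform mask and two Gaussians at adjacent corners.

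\begin{theorem}[Identifiability of continuous fields]
\label{thm:field}
(i) Assume (F1), (F2), and Eq.~\eqref{eq:conj}. Then there are a homeomorphism $\pi:\hat\Omega\to\Omega$ and continuous maps $B:\hat\Omega\to\mathrm{GL}(C)$ and $c:\hat\Omega\to\R^C$ such that
\[
 q(F)(y)=B(y)\,F(\pi(y))+c(y).
\]
The map $\pi$ carries the dependency graph of $\hat a$ onto that of $a$, apart from self-loops. For every operator $\T^*$, it carries the dependency graph of $q\T^*q^{-1}$ onto that of $\T^*$.

(ii) Let $\Omega=[0,1]^d$. For every additive field model and any $d$ blends with smooth masks and arbitrary targets, some learner satisfies Eq.~\eqref{eq:conj} with a $q$ that is not of this form.
\end{theorem}

\emph{Proof sketch.}
Eliminating $q$ between blends $0$ and $1$ leaves a linear functional equation for the change of noise $\kappa=\hat hqh^{-1}$. It bounds the nonlinear part of $\kappa$ on a ball by $b$ times its size on the ball shrunk by $\theta$. That part is quadratically small near the center, so (F2) forces it to vanish. Hence $q$ is affine. Its linear part intertwines the mask ratios, which makes it pointwise. With only $d$ blends, the ratios have level sets of positive dimension, and locations can be mixed along them. \hfill$\square$

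\paragraph{Finite loss.}
A learner infers the noise twice, once from the factual field and once from the edited field. Let $\varepsilon>0$ bound the disagreement near the target:
\begin{equation}
 \bigl\|\hat h(q(w))+\hat M_j(q(w)-\hat v_j)-\hat h(q(R_j^{-1}w))\bigr\|\le\varepsilon
 \qquad(\|w-v\|\le1,\ 0\le j\le n).
 \label{eq:loss}
\end{equation}

\begin{proposition}[Resolution-independent stability]
\label{prop:stable}
Assume (F1), (F2), and Eq.~\eqref{eq:loss}. Suppose that $q$ and $\kappa=\hat hqh^{-1}$ have $\Gamma$-Lipschitz derivatives, and that $Dq(v)$, $D\kappa(h(v))$ and their inverses have norm at most $\Gamma$. Put
\[
 \gamma=1-\frac{\log b}{2\log(1/\theta)}\in(0,\tfrac12).
\]
If $\varepsilon\le\varepsilon_0$, there is a map $\pi:\hat\Omega\to\Omega$ with the following property. For all $y\in\hat\Omega$ and $\delta>0$, and all fields $F,F'$ within distance $1$ of $v$ that agree on $\{p:\|r(p)-r(\pi(y))\|_\infty<\delta\}$,
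\[
 \|q(F)(y)-q(F')(y)\|_\infty\le C_*\Bigl(\varepsilon^{\gamma}+\frac{\sqrt\varepsilon}{\delta}\Bigr).
\]
The constants $\varepsilon_0,C_*>0$ depend only on $\Gamma,\Lambda,n$ and the extreme values of the true masks.
\end{proposition}

In particular, the constants do not depend on $\Omega$ or on the number of channels. The exponent $\gamma$ tends to $1/2$ as a constant mask $m_0$ tends to $1$.

\paragraph{Scope.}
The results use same-unit pairs and deterministic edits that reach every variable. They are consistent with the logarithmic lower bounds, which concern on/off interventions. Theorem~\ref{thm:main} treats scalar variables and acyclic instantaneous effects. Theorem~\ref{thm:field} removes both restrictions, but requires additive noise of both the truth and the learner. The identified variables are those on which the blend acts, namely field values rather than the basis coefficients of \cite{yang}. The alternative models in Theorem~\ref{thm:two} may have dependent noise, so that theorem does not settle the count when independence is assumed.

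\section{Conclusion}
Graded interventions make the number of experiments independent of the number of latent variables. Three blends identify a nonparametric causal model, and two do not. For additive fields the count is set by the dimension of space, and it stays finite in the continuum. Soft masks can thus supply identification that would otherwise take a growing number of hard interventions.
\textbf{Limitations:} we assume smoothness, full support, and an invertible representation. Theorem~\ref{thm:main} is an exact population statement with no rate. The stability bound covers only additive models and uses a uniform loss. We give no learning algorithm, sample-complexity bound, or experiment.

\appendix
\section*{Technical Appendix}
Appendix~\ref{app:setup} fixes conventions and proves Lemma~\ref{lem:generic}. Appendices~\ref{app:main}, \ref{app:two} and~\ref{app:field} prove Theorems~\ref{thm:main}, \ref{thm:two} and~\ref{thm:field}. Appendix~\ref{app:stable} proves Proposition~\ref{prop:stable}. The only outside result used beyond textbook analysis is Sternberg's theorem, stated in Lemma~\ref{lem:sternberg}.

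\section{Notation and Formal Setup}
\label{app:setup}

\paragraph{Conventions.}
Juxtaposition of maps denotes composition. A function is \emph{flat} at a point if its Taylor series there is zero. A set of nodes is \emph{ancestral} if it contains the parents of all its members.

By Eq.~\eqref{eq:cf}, every counterfactual map is a diffeomorphism, with
\begin{equation}
 R^{-1}=h^{-1}h^{\varphi},\qquad h^\varphi_i(w)=h_i\bigl(w_{\pa(i)},\varphi_i^{-1}(w_i)\bigr).
 \label{eq:inverse}
\end{equation}
Hence $Rz=z$ if and only if $\varphi_i(z_i)=z_i$ for all $i$. If $S$ is ancestral, then $(Rz)_S$ depends only on $z_S$, and the \emph{induced map} on $\R^S$ is a diffeomorphism.

\paragraph{Normalization for Theorem~\ref{thm:main}.}
Translate both coordinate systems so that $v=0$ and $q(0)=0$. For $j=1,2$, the maps $R_j$ and $Q_j$ then fix $0$, and $\varphi_{ji}(s)=\lambda_{ji}s$. Reparameterize each noise variable so that
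\[
 f_i(0,\cdot)=\hat f_i(0,\cdot)=\id .
\]
This changes neither the graphs nor the counterfactual maps. Number the true variables in a topological order of $G$.

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
A failure of (D3a) reads $\prod_k(1-ab_k)^{\beta_k}=1-ab_i$. Since the $b_k$ are distinct and $\beta\ne e_i$, the two sides are different polynomials in $a$.

A failure of (D3b) reads
\[
 (\lambda_2^{-\beta}-1)\bigl((1-ab_i)^{\ell-1}-1\bigr)
 =(\lambda_{2i}^{\ell-1}-1)\Bigl(\prod_k(1-ab_k)^{-\beta_k}-1\Bigr).
\]
Choose $k$ with $\beta_k>0$, so that $k\ne i$. As a rational function of $a$, the right side has a pole at $1/b_k$ and the left side does not.

Each of these countably many equations therefore has finitely many solutions. The last claim follows from Fubini's theorem, using polar coordinates for $m_1$.
\end{proof}

\section{Nonparametric Identifiability from Three Edits}
\label{app:main}

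\begin{lemma}[First-order alignment]
\label{lem:first}
After permuting and rescaling the learned variables, $Dq(0)=I$. Then $DQ_j(0)=DR_j(0)$ for $j=1,2$. This matrix has diagonal $\lambda_j$ and is triangular in every topological order of $G$ and of $\hat G$.
\end{lemma}

\begin{proof}
Let $H=Dh(0)$, which is triangular with unit diagonal, and let $M_j=\diag(1/\lambda_{ji}-1)$. Equation~\eqref{eq:inverse} gives
\[
 DR_j(0)^{-1}=I+H^{-1}M_j ,
\]
so $DR_j(0)$ has diagonal $\lambda_j$. In the same way, $DQ_j(0)^{-1}=I+\hat H^{-1}\hat M_j$ with $\hat M_j$ diagonal.

Put $J=Dq(0)$. Differentiating Eq.~\eqref{eq:conj} gives $\hat H^{-1}\hat M_j=JH^{-1}M_jJ^{-1}$. Thus $\hat M_1$ is invertible and
\[
 \hat M_1^{-1}\hat M_2=J\,M_1^{-1}M_2\,J^{-1}.
\]
The diagonal entries of $M_1^{-1}M_2$ are the numbers $\rho(e_i)$. They are distinct by (D3b) with $\ell=0$. Since the left side is also diagonal, $J$ is a permutation matrix times a diagonal matrix.

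Undo this permutation and scaling on the learned variables and on their noises. This preserves the normalization and makes $J=I$. The remaining claims follow.
\end{proof}

Call a finite family of maps \emph{jointly attracting} if, for every compact set, there are $c<\infty$ and $\theta<1$ such that every composition of $t$ maps from the family sends that set into the ball of radius $c\theta^t$ about $0$.

\begin{lemma}[Joint attraction]
\label{lem:attract}
The families $\{R_1,R_2,R_1^{-1}R_2\}$ and $\{Q_1,Q_2,Q_1^{-1}Q_2\}$ are jointly attracting. So are the families they induce on ancestral sets of $G$ and $\hat G$, respectively.
\end{lemma}

\begin{proof}
For the first family we use induction on the coordinates. Assume the claim for $x=(z_1,\dots,z_{i-1})$, and write $f_x=f_i(x_{\pa(i)},\cdot)$. By Eq.~\eqref{eq:cf}, each of the three maps changes the value $\eta=h_i(z)$ to
\[
 \eta'=f_w^{-1}\bigl(\mu f_w(\eta)\bigr),
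\]
where $(w,\mu)$ is $(R_1x,\lambda_{1i})$, $(R_2x,\lambda_{2i})$ or $(R_2x,\lambda_{2i}/\lambda_{1i})$, respectively. By (D1), all three values of $\mu$ lie in $(0,\bar\mu]$ for some $\bar\mu<1$. Since $f_w$ is increasing, $\eta'$ lies between $\eta$ and $f_w^{-1}(0)$.

Start in a compact set and apply any sequence of the maps. By induction, the point $w$ used at step $t$ satisfies $|w|\le c\theta^t$. The numbers $f_w^{-1}(0)$ are then uniformly bounded, so the successive values $\eta^{(t)}$ stay in one compact interval. On that interval, smoothness and $f_0=\id$ give
\[
 |\eta^{(t)}|\le\bar\mu\,|\eta^{(t-1)}|+c'\theta^t .
\]
Hence $\eta^{(t)}$ tends to $0$ at a uniform geometric rate, and so does $z_i=f_x(\eta)$.

The second family is conjugate to the first by $q$, which fixes $0$ and is Lipschitz on compact sets. The claim for induced maps follows by projection.
\end{proof}

\begin{lemma}[Sternberg \cite{sternberg}; see also {\cite[Prop.~2]{kvalheim}}]
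\label{lem:sternberg}
Let $R$ be a smooth diffeomorphism of $\R^N$ whose forward orbits all converge to $0$. Suppose that $DR(0)$ has eigenvalues $\nu_1,\dots,\nu_N\in(0,1)$, with $\nu^\beta\ne\nu_k$ for all $k$ and all $\beta\in\N^N\setminus\{e_k\}$. Then there is a smooth diffeomorphism $\xi$ of $\R^N$ with $\xi_k\circ R=\nu_k\xi_k$. Every smooth function $u$ with $u\circ R=\nu_ku$ is a constant multiple of $\xi_k$.
\end{lemma}

\begin{proof}
Sternberg's theorem provides $\xi$ near $0$. The formula $\xi=\diag(\nu)^{-t}\xi R^t$, for large $t$, extends it to an injective local diffeomorphism on $\R^N$. Its image contains a neighborhood of $0$ and is invariant under $\diag(\nu)^{-1}$, so it is all of $\R^N$.

In the coordinates $\xi$, nonresonance forces the Taylor series of $u$ to be $c\,\xi_k$. The flat remainder satisfies $u_0(\xi)=\nu_k^{-t}u_0(\diag(\nu)^t\xi)$, which tends to $0$ as $t\to\infty$.
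\end{proof}

By Lemmas~\ref{lem:first} and~\ref{lem:attract} and (D3a), this applies to $R_1$. Let $\xi$ be the resulting map, so that $\xi_k\circ R_1=\lambda_{1k}\xi_k$.

\begin{lemma}[Ancestral sets in common coordinates]
\label{lem:ancestral}
If $S$ is ancestral in $G$, then $\xi_S$ is a function of $z_S$, and this function is a diffeomorphism of $\R^S$. If $T$ is ancestral in $\hat G$, the same holds for $\xi_T$ as a function of $y_T=q(z)_T$.
\end{lemma}

\begin{proof}
The map induced by $Q_1$ on $\R^T$ satisfies the hypotheses of Lemma~\ref{lem:sternberg}, with eigenvalues $\lambda_{1k}$ for $k\in T$. Compose its linearizing coordinates with $z\mapsto q(z)_T$. The results are nonzero smooth eigenfunctions of $R_1$, so they are nonzero multiples of the $\xi_k$, $k\in T$. The argument for $S$ is the same.
\end{proof}

The next lemma treats one variable over a base of other variables. Fix $i$. Write $\varphi_j=\varphi_{ji}$ and $\mu_j=\lambda_{ji}$, so that $\varphi_j(s)=\mu_js$ for $j=1,2$ and $\varphi_3(0)\ne0$.

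\begin{lemma}[Rigidity of one mechanism]
\label{lem:fiber}
Let $T\subseteq\{1,\dots,K\}\setminus\{i\}$, and let $P_1,P_2,P_3$ be smooth diffeomorphisms of $\R^T$. Assume that:
\begin{itemize}
\item[(a)] $P_1$ and $P_2$ fix $0$, and their derivatives $A_1,A_2$ there are lower triangular in a common order, with diagonals $(\lambda_{jl})_{l\in T}$;
\item[(b)] the family $\{P_2,P_1^{-1}P_2\}$ is jointly attracting.
\end{itemize}
For $x\in\R^T$, let $f_x,\hat f_x,\psi_x$ be increasing diffeomorphisms of $\R$, jointly smooth in $x$ and their argument, with $f_0=\hat f_0=\id$. Suppose that there are diffeomorphisms $\hat\varphi_j$ of $\R$ with
\begin{equation}
 \psi_{P_jx}\,\varphi_j\,f_{P_jx}\,f_x^{-1}
 =\hat\varphi_j\,\hat f_{P_jx}\,\hat f_x^{-1}\,\psi_x
 \qquad(x\in\R^T,\ j=1,2,3).
 \label{eq:fiber}
\end{equation}
Then $\psi_x=\psi_0$, $\hat f_x=\psi_0f_x\psi_0^{-1}$ and $\hat\varphi_j=\psi_0\varphi_j\psi_0^{-1}$ for all $x$ and $j$.
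\end{lemma}

\begin{proof}
\emph{Step 1: normalization.}
Replace $\psi_x$, $\hat f_x$ and $\hat\varphi_j$ by $\psi_0^{-1}\psi_x$, $\psi_0^{-1}\hat f_x\psi_0$ and $\psi_0^{-1}\hat\varphi_j\psi_0$. This preserves the hypotheses and makes $\psi_0=\id$. Setting $x=0$ in Eq.~\eqref{eq:fiber} then gives $\hat\varphi_j=\varphi_j$ for $j=1,2$.

Let $\kappa_x=\hat f_x^{-1}\psi_xf_x$, so that $\kappa_0=\id$. With $w=P_jx$, Eq.~\eqref{eq:fiber} becomes
\begin{equation}
 \psi_w\,\varphi_j\,f_w=\hat\varphi_j\,\hat f_w\,\kappa_{P_j^{-1}w}.
 \label{eq:fiber2}
\end{equation}
Put $a(x)=\psi_x'(0)>0$, $\bar\psi_x=\psi_x/a(x)$ and $\bar f_x=\hat f_x/a(x)$. Then $\bar\psi_x'(0)=1$ and $\bar\psi_0=\bar f_0=\id$. Set $P_0=\id$, $\mu_0=1$ and $\bar\psi^j_w(s)=\bar\psi_w(\mu_js)/\mu_j$. The definition of $\kappa$ and Eq.~\eqref{eq:fiber2} now give
\begin{equation}
 \bar\psi^j_w\,f_w=\bar f_w\,\kappa_{P_j^{-1}w}\qquad(j=0,1,2).
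 \label{eq:star}
\end{equation}

\emph{Step 2: the Taylor series in $x$.}
We show that $\bar\psi_x(s)-s$ and $\kappa_x(s)-s$ are flat at $x=0$ for every $s$. Otherwise, let $k\ge1$ be the lowest degree at which one of them has a nonzero term. Locally uniformly in $s$,
\[
 \bar\psi_x(s)=s+u(x,s)+O(|x|^{k+1}),\qquad
 \kappa_x(s)=s+c(x,s)+O(|x|^{k+1}).
\]
Here $u=\sum_{|\beta|=k}u_\beta(s)x^\beta$ and $c=\sum_{|\beta|=k}c_\beta(s)x^\beta$ have smooth coefficients, and $u_\beta'(0)=0$.

Subtract the case $j=0$ of Eq.~\eqref{eq:star} from the cases $j=1,2$. Since $f_w(s)=s+O(|w|)$ and $\bar f_w'=1+O(|w|)$, the terms of degree $k$ give
\[
 u(w,\mu_js)/\mu_j-u(w,s)=c(A_j^{-1}w,s)-c(w,s).
\]
By (a), $(A_j^{-1}w)^\beta$ equals $\lambda_j^{-\beta}w^\beta$ plus lexicographically larger monomials. Take the lexicographically smallest $\beta$ with $(u_\beta,c_\beta)\ne(0,0)$. Comparing the coefficients of $w^\beta$ yields
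\begin{equation}
 u_\beta(\mu_js)/\mu_j-u_\beta(s)=(\lambda_j^{-\beta}-1)\,c_\beta(s)\qquad(j=1,2).
 \label{eq:coef}
\end{equation}
Let $\rho=\rho(\beta)$, which exceeds $1$ by (D1). Eliminating $c_\beta$ gives
\begin{equation}
 (\rho-1)\,u_\beta(s)=\rho\,u_\beta(\mu_1s)/\mu_1-u_\beta(\mu_2s)/\mu_2 .
 \label{eq:scalar}
\end{equation}
Differentiate this $\ell$ times at $s=0$:
\[
 \bigl[\mu_2^{\ell-1}-1-\rho\,(\mu_1^{\ell-1}-1)\bigr]\,u_\beta^{(\ell)}(0)=0 .
\]
For $\ell\ne1$ the bracket is nonzero by (D3b), because $\beta$ is supported in $T$. For $\ell=1$ we already know that $u_\beta'(0)=0$. So $u_\beta$ is flat at $0$.

Let $\omega(\tau)=\sup_{|s|\le\tau}|u_\beta(s)|$. Equation~\eqref{eq:scalar} gives $\omega(\tau)\le C_0\,\omega(\mu_1\tau)$ with $C_0$ independent of $\tau$. Hence $\omega(\tau)\le C_0^t\,\omega(\mu_1^t\tau)$, which tends to $0$ by flatness. Thus $u_\beta=0$, and Eq.~\eqref{eq:coef} gives $c_\beta=0$. This contradicts the choice of $\beta$.

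\emph{Step 3: a recursive bound.}
Put $V_1=P_2$ and $V_2=P_1^{-1}P_2$. Fix $x_0$, and let $W$ consist of $x_0$ and its images under all compositions of $V_1$ and $V_2$. By (b), $W$ is bounded. Let $I$ be any nondegenerate compact interval that contains $f_w^{-1}(0)$ for all $w\in W$, and put
\[
 E(x)=\|\kappa_x-\id\|_{C^2(I)} .
\]
We claim that there is a constant $C_1$ with
\begin{equation}
 E(x)\le C_1\bigl(E(V_1x)+E(V_2x)\bigr)\qquad(x\in W).
 \label{eq:recursion}
\end{equation}

In the estimates below, $\lesssim$ hides constants that are uniform over $W$. Our families of maps and their inverses have uniformly bounded derivatives up to order three on compact sets. Composing two $C^2$-bounded maps with the same such map, on the left or on the right, therefore increases their $C^2$ distance by at most a constant factor.

Let $x\in W$ and $w=V_1x$, so that $P_1^{-1}w=V_2x$ and $P_2^{-1}w=x$. The interval $I_w=f_w(I)$ contains $0$ and has uniformly bounded length. Put
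\[
 \zeta=\bar\psi_w-\id,\qquad \Delta(s)=\bar\psi^1_w(s)-\bar\psi_w(s)=\zeta(\mu_1s)/\mu_1-\zeta(s).
\]
By Eq.~\eqref{eq:star} with $j=1$ and $j=0$,
\[
 \Delta=\bar f_w\kappa_{V_2x}f_w^{-1}-\bar f_w\kappa_{V_1x}f_w^{-1},
 \qquad\text{so}\qquad
 \|\Delta\|_{C^2(I_w)}\lesssim E(V_1x)+E(V_2x).
\]
Next, $\zeta$ is controlled by $\Delta$, because
\[
 \Delta(0)=(\mu_1^{-1}-1)\zeta(0),\qquad \zeta'(0)=0,\qquad \Delta''(s)=\mu_1\zeta''(\mu_1s)-\zeta''(s).
\]
Since $\mu_1I_w\subseteq I_w$, the last identity gives $(1-\mu_1)\sup_{I_w}|\zeta''|\le\sup_{I_w}|\Delta''|$. Integrating from $0$,
\begin{equation}
 \|\zeta\|_{C^2(I_w)}\lesssim\|\Delta\|_{C^2(I_w)} .
 \label{eq:zeta}
\end{equation}
Finally, Eq.~\eqref{eq:star} with $j=2$ and $j=0$ gives
\[
 \kappa_x-\kappa_w=\bar f_w^{-1}\bar\psi^2_wf_w-\bar f_w^{-1}\bar\psi_wf_w .
\]
As $\bar\psi^2_w(s)-\bar\psi_w(s)=\zeta(\mu_2s)/\mu_2-\zeta(s)$, it follows that $\|\kappa_x-\kappa_w\|_{C^2(I)}\lesssim\|\zeta\|_{C^2(I_w)}$. Combining the three estimates proves Eq.~\eqref{eq:recursion}.

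\emph{Step 4: removing the flat remainder.}
By Step~2 and Taylor's theorem, for every $k$ there is $c_k$ with $E(x)\le c_k|x|^k$ on $W$. Iterating Eq.~\eqref{eq:recursion} $t$ times and using (b),
\[
 E(x_0)\le(2C_1)^t\,c_k\,(c\theta^t)^k .
\]
Choose $k$ with $2C_1\theta^k<1$ and let $t\to\infty$. Then $E(x_0)=0$. The point $x_0$ was arbitrary and $I$ can be arbitrarily large, so $\kappa_x=\id$ for all $x$.

Now $\Delta=0$ for every $w$, and Eq.~\eqref{eq:zeta} gives $\bar\psi_w=\id$. Therefore $\psi_w(s)=a(w)s$ and $\hat f_w=\psi_wf_w$.

\emph{Step 5: the third edit.}
For $j=3$, Eq.~\eqref{eq:fiber2} reduces to $a(w)\varphi_3(s)=\hat\varphi_3(a(w)s)$ for all $w$ and $s$. Setting $s=0$ gives $a(w)=\hat\varphi_3(0)/\varphi_3(0)$. So $a$ is constant and equals $a(0)=1$. Hence $\psi_w=\id$, $\hat f_w=f_w$ and $\hat\varphi_3=\varphi_3$. Undoing Step~1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
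Align the coordinates by Lemma~\ref{lem:first}. We prove the conclusion for node $i$ by induction on $i$. Suppose that it holds on $S=\{1,\dots,i-1\}$. Then $S$ is ancestral in both graphs, and each $y_k$ with $k\in S$ is a diffeomorphic function of $z_k$.

Let $T$ be the union of $S$ and the strict ancestors of $i$ in $\hat G$. Then $i\notin T$, and both $T$ and $T\cup\{i\}$ are ancestral in $\hat G$. Put $x=y_T$, and note that $z_S$ is a smooth function of $x$.

Apply Lemma~\ref{lem:ancestral} to $T$ and $T\cup\{i\}$. It shows that $\xi_i$ is a smooth function of $(x,y_i)$ and is a diffeomorphism of $\R$ in $y_i$ for each $x$. Applied to $S$ and $S\cup\{i\}$ in $G$, it shows the same for $\xi_i$ as a function of $(z_S,z_i)$. Eliminating $\xi_i$, we obtain
\[
 y_i=\psi_x(z_i)
\]
for a smooth family of diffeomorphisms $\psi_x$ of $\R$. The pair $(x,z_i)$ ranges over all of $\R^T\times\R$. Since $Dq(0)=I$, we have $\psi_0'(0)=1$, so every $\psi_x$ is increasing.

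Let $P_j$ be the map induced by $Q_j$ on $\R^T$. Let $f_x$ and $\hat f_x$ be the true and learned mechanisms of node $i$, evaluated at the parent values determined by $x$. By Eq.~\eqref{eq:conj}, the value of $x$ at the state $R_jz$ is $P_jx$. The $i$th coordinate of Eq.~\eqref{eq:conj} is therefore exactly Eq.~\eqref{eq:fiber}. Lemmas~\ref{lem:first} and~\ref{lem:attract} supply hypotheses (a) and (b).

Lemma~\ref{lem:fiber} now gives $y_i=\psi_0(z_i)$, $\hat f_x=\psi_0f_x\psi_0^{-1}$, and the claimed relation between the edits. The map $f_x$ depends on $y_k$ exactly when $k\in\pa(i)$. The same is then true of $\hat f_x$, so $i$ has the same parents in both graphs. This completes the induction. Undoing the noise normalizations gives the maps $\kappa_i$.

Finally, $\hat\T q=q\T^*$ reads $\hat\T_i(\psi_1(z_1),\dots,\psi_K(z_K))=\psi_i(\T^*_i(z))$. Thus $\hat\T_i$ depends on $y_k$ if and only if $\T^*_i$ depends on $z_k$.
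\end{proof}

\medskip
\noindent\textit{Nonlinear dose responses.}
Lemma~\ref{lem:sternberg} with $N=1$ gives an increasing coordinate in which $\varphi_{1i}(s)=\lambda_{1i}s$. In that coordinate, commutation reads $\varphi_{2i}(\lambda_{1i}s)=\lambda_{1i}\varphi_{2i}(s)$. The uniqueness part of the lemma then makes $\varphi_{2i}$ linear. So Theorem~\ref{thm:main} applies, with (D3) imposed on $\lambda_{ji}=\varphi_{ji}'(v_i)$.

\medskip
\noindent\textit{Unlabeled pairs.}
Pooled pairs determine the set $\{R_1z,R_2z,R_3z\}$ for each $z$, so an exact learner has $\{q^{-1}Q_jq(z)\}_j=\{R_jz\}_j$. Suppose that the true edits are blends and that $R_az=R_bz=w$ with $a\ne b$. By Eq.~\eqref{eq:cf}, each $w_i$ is the value at which the distinct affine maps $\varphi_{ai}$ and $\varphi_{bi}$ meet. This determines $w$, and hence $z$.

The three true maps thus take distinct values outside at most three points. For $K\ge2$ the complement of these points is connected, so the matching of learned to true edits is constant on it. By continuity, Eq.~\eqref{eq:conj} holds after relabeling the learned edits.

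\section{Non-Identifiability from Two Blends}
\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let node $K$ be last in a topological order. If the graph is empty and some mask entry is zero, let $K$ be a node with such an entry. Put $x=(z_1,\dots,z_{K-1})$, and let $P_j$ be the map induced by $R_j$ on $x$. At node $K$, write $f_x(\eta)=a(x)+\eta$ and $\varphi_j(s)=\lambda_js+m_jv_j$, where $\lambda_j=1-m_j$.

The learner keeps the edits and the first $K-1$ variables and mechanisms. It uses $y_K=\psi_x(z_K)$ and $\hat f_x=\psi_xf_x\kappa_x^{-1}$, for smooth families of increasing diffeomorphisms $\psi_x$ and $\kappa_x$. As in Eq.~\eqref{eq:fiber2}, Eq.~\eqref{eq:conj} holds if and only if
\begin{equation}
 \psi_w\varphi_jf_w=\varphi_j\psi_wf_w\,\kappa_w^{-1}\kappa_{P_j^{-1}w}\qquad(j=1,2).
 \label{eq:alt}
\end{equation}

\emph{Case 1: $\varphi_1$ and $\varphi_2$ have a common fixed point $v$.}
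This includes the case $m_1m_2=0$. Take $\kappa_x=\id$ and $\psi_x(s)=v+e^{x_1}(s-v)$. These maps commute with both $\varphi_j$, so Eq.~\eqref{eq:alt} holds. The variable $y_K$ depends on both $z_1$ and $z_K$. If $a=0$, then $\hat f_x=\psi_x$ depends on $x_1$.

\emph{Case 2: all mask entries are positive and $v_1\ne v_2$.}
Choose a nonzero smooth function $U(x)$ with compact support. Put $\kappa_x(\eta)=\eta+U(x)$ and $\Delta_j=U\circ P_j^{-1}-U$. Since $v_1\ne v_2$, the equations
\[
 m_j\,(b_0+b_1v_j)=\lambda_j\Delta_j\qquad(j=1,2)
\]
define smooth compactly supported functions $b_0$ and $b_1$. Scale $U$ so that $|b_1|<1$, and set
\[
 \psi_w(s)=\frac{s+b_0(w)}{1-b_1(w)} .
\]
With $s=f_w(\eta)$, the difference between the two sides of Eq.~\eqref{eq:alt} is
\[
 \psi_w\varphi_j(s)-\varphi_j\psi_w(s+\Delta_j)=\frac{m_j(b_0+b_1v_j)-\lambda_j\Delta_j}{1-b_1}=0 .
\]

Suppose that $\psi_x$ did not depend on $x$. Compact support would give $b_0=b_1=0$, and hence $U\circ P_1=U$. All forward orbits of $P_1$ converge to one point, by the proof of Lemma~\ref{lem:attract} applied to a single blend. So $U$ would be constant, a contradiction.

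Now let $a=0$, and suppose that $\hat f_x$ did not depend on $x$. Compact support would give $\hat f_x=\id$, that is, $b_1=0$ and $b_0=U$. The equation for $j=1$ would then read $U=\lambda_1\,U\circ P_1^{-1}$. Taking suprema gives $U=0$, again a contradiction.
\end{proof}

\section{Identifiability of Continuous Fields}
\label{app:field}

Scalar functions act on fields by multiplication. Translate fields and noises so that $v=0$, $h(0)=0$, $q(0)=0$ and $\hat h(0)=0$. Put
\[
 \kappa=\hat hqh^{-1},\qquad J=Dq(0),\qquad L=D\kappa(0),\qquad N=M_0/M_1 .
\]
Write $U=\kappa-L$ and $\omega(\tau)=\sup_{\|x\|\le\tau}\|U(x)\|$.

The definitions in (F2) give $b\theta\ge2$. Hence $\theta<1/2$ and $N>1$, and so $\|N\|+\|1-N\|=b-1$.

By unique solvability, every $x\in\X$ equals $h(w)+M_0w$ for exactly one $w$. Set $x'=h(w)+M_1w$ and $x''=h(w)$. With $\tau_0=\min M_0-\Lambda$, the Lipschitz bound on $h$ gives
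\begin{equation}
 \tau_0\|w\|\le\|x\|,\qquad \max\{\|x'\|,\|x''\|\}\le\theta\tau_0\|w\|\le\theta\|x\| .
 \label{eq:shrink}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
(i) \emph{Step 1: the derivatives.}
Apply the learner's version of Eq.~\eqref{eq:field-cf} to the pair $(q(R_j^{-1}w),q(w))$. At $w=0$ it gives $\hat M_j\hat v_j=0$. For general $w$ it then gives
\begin{equation}
 \kappa\bigl(h(w)+M_jw\bigr)-\kappa\bigl(h(w)\bigr)=\hat M_j\,q(w).
 \label{eq:key}
\end{equation}
Differentiating at $0$ gives $LM_j=\hat M_jJ$. With $\hat N=\hat M_0/\hat M_1$ and $\hat r_j=\hat M_j/\hat M_0$, it follows that
\begin{equation}
 LN=\hat NL,\qquad Jr_j=\hat r_jJ .
 \label{eq:intertwine}
\end{equation}
The multiplication operators $N$ and $\hat N$ are similar, so they have the same spectrum. The two functions therefore have the same range, and $\|\hat N\|+\|1-\hat N\|\le b$.

\emph{Step 2: $q$ is linear.}
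Eliminate $q(w)$ between the cases $j=0$ and $j=1$ of Eq.~\eqref{eq:key}:
\[
 \kappa(x)=\hat N\kappa(x')+(1-\hat N)\kappa(x'').
\]
Since $x=Nx'+(1-N)x''$ and $LN=\hat NL$, the map $L$ satisfies the same identity. Hence so does $U$. By Eq.~\eqref{eq:shrink}, $\omega(\tau)\le b\,\omega(\theta\tau)$.

Because $\kappa$ is $C^2$, we have $\omega(\tau)=O(\tau^2)$ for small $\tau$. So, for any fixed $\tau$,
\[
 \omega(\tau)\le b^t\omega(\theta^t\tau)=O\bigl((b\theta^2)^t\bigr)\longrightarrow0 .
\]
Thus $\kappa=L$, and Eq.~\eqref{eq:key} gives $q=\hat M_1^{-1}LM_1=J$.

\emph{Step 3: $J$ is pointwise.}
This is the usual argument for operators that intertwine multiplications. By the Riesz representation theorem, $(JF)(y)=\int d\nu_y\,F$ for a $C\times C$ matrix $\nu_y$ of signed measures. It is nonzero because $J$ is onto.

Equation~\eqref{eq:intertwine} gives $(r_j-\hat r_j(y))\,\nu_y=0$ for all $j$. So $\nu_y$ is concentrated on $\{r=\hat r(y)\}$, which by (F1) is a single point $\pi(y)$. Hence $(JF)(y)=B(y)F(\pi(y))$.

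The map $\pi=r^{-1}\hat r$ is continuous because $\Omega$ is compact. Applying $J$ to constant fields shows that $B$ is continuous. Since $J$ is onto, its values at one or two points can be prescribed freely, so each $B(y)$ is invertible and $\pi$ is injective. Since $J$ is injective, the closed set $\pi(\hat\Omega)$ is all of $\Omega$. Thus $\pi$ is a homeomorphism.

\emph{Step 4: the graphs.}
Two fields agree at $\pi(y)$ if and only if their images under $q$ agree at $y$. This proves the claim for $\T^*$. The operator $L=\hat M_0JM_0^{-1}$ has the same property, and $\hat hq=Lh$. So $\pi$ also matches the dependency graphs of $\hat h$ and $h$. Between distinct locations, these are the graphs of $\hat a$ and $a$.

\smallskip
(ii) Number the blends $0,\dots,d-1$. Their $d-1$ ratios $r$ are smooth. Near an interior point where $Dr$ has maximal rank, the constant-rank theorem gives coordinates in which $r$ does not depend on the last coordinate. A compactly supported flow along that coordinate gives a homeomorphism $\chi\ne\id$ of $\Omega$ with $r\circ\chi=r$.

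The operator $JF=(2F+F\circ\chi)/3$ is invertible and commutes with every $r_j$. Therefore $L=M_0JM_0^{-1}$ satisfies $LM_j=M_jJ$ for all $j$. Let the learner use the true masks, together with $q=J$, $\hat h=LhJ^{-1}$ and $\hat v_j=Jv_j$. Then
\[
 \hat h(Jw)+M_j(Jw-\hat v_j)=L\bigl(h(w)+M_j(w-v_j)\bigr).
\]
So the learner's equations are uniquely solvable and Eq.~\eqref{eq:conj} holds. Wherever $\chi(y)\ne y$, the value $q(F)(y)$ depends on two locations.
\end{proof}

\section{Stability under Finite Loss}
\label{app:stable}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
We keep the notation of Appendix~\ref{app:field}. Implied constants depend only on the quantities listed in the proposition. The inequalities $b\theta\ge2$ and $b\theta^2<1$ show that $0<\gamma<1/2$.

\emph{Step 1: the derivatives.}
At $w=0$, Eq.~\eqref{eq:loss} gives $\|\hat M_j\hat v_j\|\le\varepsilon$. So Eq.~\eqref{eq:key} holds up to $2\varepsilon$ for $\|w\|\le1$. Evaluate it on $\|w\|=\sqrt\varepsilon$ and use Taylor's theorem:
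\[
 \|LM_j-\hat M_jJ\|=O\bigl((1+\|\hat M_j\|)\sqrt\varepsilon\bigr).
\]
For small $\varepsilon_0$, this gives first $\|\hat M_j\|=O(1)$. It then gives $\|\hat M_j-LM_jJ^{-1}\|=O(\sqrt\varepsilon)$, and hence $\|\hat M_j^{-1}\|=O(1)$. Both identities in Eq.~\eqref{eq:intertwine} therefore hold up to $O(\sqrt\varepsilon)$ in operator norm.

Fix $y$ and an output channel. The corresponding components of $(LF)(y)$ and $(JF)(y)$ are given by rows of signed measures. Let $\sigma$ and $\nu$ be the sums of the total variation measures in these two rows. The approximate identities imply
\begin{equation}
 \int|N-\hat N(y)|\,d\sigma=O(\sqrt\varepsilon),\qquad
 \int\|r-\hat r(y)\|_\infty\,d\nu=O(\sqrt\varepsilon).
 \label{eq:moments}
\end{equation}
Since $\|L^{-1}\|\le\Gamma$, we have $\sigma(\Omega)\ge1/\Gamma$. So $\hat N(y)$ lies within $O(\sqrt\varepsilon)$ of the range of $N$. For small $\varepsilon_0$, it follows that $\|\hat N\|+\|1-\hat N\|\le b$.

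\emph{Step 2: $q$ is nearly linear.}
If $\|x\|\le\tau\le\tau_0$, then $\|w\|\le1$ by Eq.~\eqref{eq:shrink}. Repeating Step~2 of Appendix~\ref{app:field} with the errors just found gives
\[
 \omega(\tau)\le b\,\omega(\theta\tau)+O(\varepsilon+\sqrt\varepsilon\,\tau),
 \qquad\text{and also}\qquad \omega(\tau)\le\Gamma\tau^2/2 .
\]
Let $t$ be the least integer with $\theta^t\le\sqrt\varepsilon$. Then $b^t\le b\,\varepsilon^{\gamma-1}$. Iterate $t$ times and sum the geometric series, using $b\ge b\theta\ge2$:
\[
 \omega(\tau_0)=O\bigl(b^t\theta^{2t}+\varepsilon b^t+\sqrt\varepsilon\,(b\theta)^t\bigr)=O(\varepsilon b^t)=O(\varepsilon^\gamma).
\]
For $\|w\|\le1$, both $x'$ and $x''$ have norm at most $\tau_0$. Therefore
\[
 q(w)=\hat M_1^{-1}\bigl(\kappa(x')-\kappa(x'')\bigr)+O(\varepsilon)
 =\hat M_1^{-1}LM_1w+O(\varepsilon^\gamma)=Jw+O(\varepsilon^\gamma).
\]

\emph{Step 3: $J$ is nearly pointwise.}
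Let $\pi(y)$ minimize $\|r(p)-\hat r(y)\|_\infty$ over $p\in\Omega$. If $\|r(p)-r(\pi(y))\|_\infty\ge\delta$, then $\|r(p)-\hat r(y)\|_\infty\ge\delta/2$. By Eq.~\eqref{eq:moments} and Markov's inequality, the set of such $p$ has $\nu$-measure $O(\sqrt\varepsilon/\delta)$.

The difference $F-F'$ vanishes outside this set and has norm at most $2$. Hence every channel of $(J(F-F'))(y)$ is $O(\sqrt\varepsilon/\delta)$. Together with Step~2, this proves the bound.
\end{proof}

\end{document}
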